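# Unbiased Poisson gradients and optimal moderate deviations from noisy drift samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the invariant mean $\theta=\pi h$ of a diffusion whose drift is observed only through independent noisy samples, as in stochastic gradient Langevin dynamics. We construct unbiased estimators of $\theta$, of the Poisson solution $f$ and its gradient, and of the asymptotic variance. Their variances and expected running times are polynomial in the dimension. The drift is Lipschitz and weakly dissipative, and need not be a gradient. The observable is measurable with linear growth. The noise may depend on the state and needs only two moments. Each quantity is therefore computed to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ samples, which is the optimal order.

Suppose that the noise has a moment of order $p>2$. We then obtain an estimator of $\theta$ with Gaussian scale $\varepsilon$ whose tails have vanishing relative error for $0\le x\le r=o(1/\varepsilon)$. In fixed dimension its expected sample count is at most

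$$\frac{\sigma^2+o(1)}{\varepsilon^2},\qquad \sigma=\int(\nabla f^\top\Sigma\nabla f)^{1/2}\,d\pi,$$

where $\Sigma$ is the noise covariance. We prove a matching lower bound over all adaptive algorithms. At this cost, the range of $x$ cannot in general be enlarged.

**Keywords.** Stochastic gradient Langevin dynamics, Cramér-type moderate deviations, Poisson equation, unbiased estimation, oracle complexity.

## 1 Introduction

Consider an estimator with standard error $\varepsilon$ and bias $\beta$. At a large threshold $x$, the bias multiplies a Gaussian tail by about $\exp(x\beta/\varepsilon)$. For a Langevin average, a smaller bias requires a smaller step size. Discretization thus restricts both the precision and the confidence levels that a given number of gradient samples can support.

Lu, Tan and Xu [LTX22] and Fan, Hu and Xu [FHX24] proved Cramér-type moderate deviations for Euler averages normalized by the gradient of a Poisson solution. Dai, Fan and Lu [DFL26] treated stochastic gradient Langevin dynamics (SGLD) and raised the problem of computing that gradient. Sun [Sun26a] computed a normalizer from evaluations of the coefficients.

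Our starting point is [Sun26b], where the normalizer and a bias correction are computed from independent noisy drift samples at chosen states. Its tail theorem assumes a strongly dissipative $C^6$ drift and state-independent noise that is the sum of a bounded and a Gaussian vector. The target is the mean of a modified diffusion. Under the schedule of [Sun26b, Corollary 2.4], a path of $m$ steps gives standard error $m^{-4/11}$ and radius $o(m^{2/11})$, up to logarithms. Auxiliary samples are counted separately, and the Poisson gradient is found by an enumeration with no polynomial time bound.

Other work concerns the convergence rate alone. SGLD with decreasing steps has error of order $m^{-1/3}$ [TTV16]. Multilevel methods reach or approach $m^{-1/2}$ for smooth finite-sum models, in which the same summands can be evaluated at several states [GMSVZ20, MSS23, CLPW23]. The Zig-Zag process avoids discretization bias when the drift is a gradient and the samples obey known almost sure bounds [BFR19]. Under a variance bound alone, a single draw within total variation $\varepsilon$ of the target already costs order $1/\varepsilon$ samples [CCDR26, OW26].

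We remove the bias entirely, with the same sampling access as [Sun26b]. Theorem 2.2 gives unbiased polynomial-time estimators of the Poisson gradient and of the mean of the original diffusion. Theorem 2.3 gives Gaussian scale $O(m^{-1/2})$ and radius $o(m^{1/2})$, where $m$ is the expected number of all samples used. Theorem 2.4 determines the best constant in that scale. The theorems allow weak dissipativity, discontinuous observables, and state-dependent noise with polynomial tails.

The one-step construction is a randomized parametrix expansion, as in [BK15, HTT17]; nonuniform sampling of its time points appears in [AK17]. Weights of this kind have variances that can grow exponentially with the time horizon. We make them close to one, couple two minibatch Langevin paths, and subtract their weights when the paths meet. This gives a signed kernel that contracts in a weighted $L^p$ norm, so the expansion can be continued to infinite time. The coupling and its concave distance come from [Ebe16, EM19]. Random truncation of the resulting series follows [GR14], and [DJLV22] uses it for Poisson equations of chains that can be simulated exactly. The tail argument uses a mean estimator from [DLLO16]. The optimal constant is reached by a one-step correction with Neyman allocation, whose remainder we estimate without bias.

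Sections 3–5 construct the unbiased estimators. Section 6 proves the tail approximation, and Section 7 attains the optimal constant. Section 8 discusses examples and limitations. The lower bounds are in Appendix A.

## 2 Model and main results

Fix $\delta>0$ and consider the diffusion

$$d\mathsf X_t=b(\mathsf X_t)\,dt+\sqrt\delta\,dB_t\qquad\text{in }\mathbb R^d,$$

with semigroup $P_t$. Write

$$V(x)=d+|x|^2,\qquad \ell=1+\log d,\qquad \overline\Phi=1-\Phi .$$

For a random vector, $\|\cdot\|_p$ denotes the $L^p$ norm of its Euclidean length.

A query at $x$ returns a random vector $O(x)$. Its law depends measurably on $x$, and on nothing else in the past. In particular, the noise of a reply cannot be reused at a second state. We call this family of laws a *model* and put $\Sigma(x)=\operatorname{Cov}O(x)$.

**Assumption 2.1 (Lipschitz dissipative model).** For known constants $L,K_1,M>0$, $K_2\ge0$ and $p\ge2$, and all $x,y$,

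$$|b(x)-b(y)|\le L|x-y|,\qquad \langle b(x)-b(y),x-y\rangle\le-K_1|x-y|^2+K_2,$$

$$\mathbb EO(x)=b(x),\qquad \|O(x)\|_p\le M\sqrt{V(x)}.$$

The observable $h$ is Borel and satisfies $|h|\le\sqrt V$.

Unless stated otherwise, positive constants $C,c$ depend only on $\delta,L,K_1,K_2,M,p$. They do not depend on $d$. The assumption implies

$$|b(x)|\le M\sqrt{V(x)},\qquad x\cdot b(x)\le-cV(x)+Cd. \tag{1}$$

We use the following standard consequences of (1) and the nondegenerate noise. There is a unique invariant law $\pi$, it has a density, and for every $q\ge1$ one has $P_tV^q\le V^q+C_qd^q$ and $\pi V^q\le C_qd^q$. Define

$$\theta=\pi h,\qquad f(x)=-\int_0^\infty\{P_th(x)-P_th(0)\}\,dt,\qquad \mathcal E=\delta\,\pi|\nabla f|^2 .$$

Section 5 shows that the integral converges, that $f\in C^1$, and that $f$ solves $b\cdot\nabla f+\frac\delta2\Delta f=h-\theta$ weakly. The number $\mathcal E$ is the asymptotic variance used for normalization in the papers cited above.

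### 2.1 Sampling access and the estimators

An algorithm knows the constants in Assumption 2.1. It may evaluate $h$, randomize, choose its queries adaptively, and stop at a random time. Its number of queries is $N$. Real arithmetic, elementary functions, scalar uniform and Gaussian draws, and evaluations of $h$ count as single operations.

**Theorem 2.2 (Unbiased estimators in polynomial time).** *Under Assumption 2.1, there are algorithms that return unbiased estimators $\widehat\theta$, $\widehat f(x)$, $\widehat G(x)$ and $\widehat{\mathcal E}$ of $\theta$, $f(x)$, $\nabla f(x)$ and $\mathcal E$, with*

$$\|\widehat\theta\|_p\le C\sqrt d,\qquad \|\widehat f(x)\|_p\le C\ell\sqrt{V(x)},\qquad \|\widehat G(x)\|_p\le C\ell\sqrt d\,V(x),\qquad \|\widehat{\mathcal E}\|_p\le C\ell^2d^3 .$$

*Each uses on average at most $C\ell^6V(x)^3$ queries and $Cd\,\ell^6V(x)^3$ operations, where $x=0$ for $\widehat\theta$ and $\widehat{\mathcal E}$.*

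Averaging independent copies gives root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2})$, with no logarithm of $\varepsilon$. Proposition A.1 shows that this order is necessary.

**Theorem 2.3 (Moderate deviations, uniformly in the dimension).** *Let Assumption 2.1 hold with $p>2$, and let $0<\alpha<1$. There is $c_\alpha>0$, independent of $d$, with the following property. For $0<\varepsilon\le c_\alpha\sqrt d$, an algorithm returns $H_\varepsilon$ such that, for both signs,*

$$\sup_{0\le x\le c_\alpha\sqrt d/\varepsilon}\left|\frac{\mathbb P\{\pm(H_\varepsilon-\theta)>\varepsilon x\}}{\overline\Phi(x)}-1\right|\le\alpha .$$

*It uses on average at most $C\ell^6d^4\varepsilon^{-2}$ queries and $C\ell^6d^5\varepsilon^{-2}$ operations. The constant $C$ does not depend on $\alpha$.*

For the sharp constant, fix $d$, $h$ and the bounds in Assumption 2.1, with $p>2$. Let $\mathcal M$ be the class of models that satisfy these bounds. Call a model *interior* if it also satisfies them with smaller $L,M$ and larger $K_1$. Put

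$$\sigma_O=\int(\nabla f^\top\Sigma\nabla f)^{1/2}\,d\pi .$$

**Theorem 2.4 (Optimal query cost).** *Let $r=r_\varepsilon\to\infty$ and $\varepsilon r\to0$ as $\varepsilon\downarrow0$.*

1. *There are estimators $H_\varepsilon$ such that, for both signs,*
$$\sup_{O\in\mathcal M}\ \sup_{0\le x\le r}\left|\frac{\mathbb P_O\{\pm(H_\varepsilon-\theta)>\varepsilon x\}}{\overline\Phi(x)}-1\right|\longrightarrow0, \tag{2}$$
*and $\limsup\varepsilon^2\,\mathbb E_ON\le\sigma_O^2$ for every $O\in\mathcal M$.*
2. *Any estimators satisfying (2) have $\liminf\varepsilon^2\,\mathbb E_ON\ge\sigma_O^2$ at every interior model whose covariance is continuous and positive definite.*

Thus $[H_\varepsilon-z\varepsilon,\,H_\varepsilon+z\varepsilon]$ misses $\theta$ with probability $2\overline\Phi(z)(1+o(1))$, uniformly for $0\le z\le r$. Proposition A.2 shows that the first assertion can fail whenever $r$ is a fixed positive multiple of $1/\varepsilon$.

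In the proofs we take $\delta=1$. The time change $t\mapsto t/\delta$ reduces to this case. It replaces $O$ by $O/\delta$ and $f$ by $\delta f$, and it preserves $\theta$ and $\sigma_O$.

## 3 An exact weight for one Langevin step

Fix a state $x$, a vector $a$ with $|a|\le M\sqrt{V(x)}$, a time $0<s\le1$, and a batch size $n\ge1$. Let $\overline O_n(y)$ denote the mean of $n$ fresh replies at $y$, and put

$$Y_t=x+ta+B_t,\qquad 0\le t\le s.$$

Given times $0=t_0<t_1<\dots<t_{k+1}=s$, define

$$\xi_i=\frac{B_{t_{i+1}}-B_{t_i}}{\sqrt{t_{i+1}-t_i}}\quad(0\le i\le k),\qquad u_i=\overline O_n(Y_{t_i})-a\quad(1\le i\le k),$$

$$J_k=\frac{\Gamma(\frac12)^k\,s^{k/2}}{\Gamma(1+\frac k2)}\prod_{i=1}^k(u_i\cdot\xi_i),\qquad 
J_k'=\frac{\Gamma(\frac12)^{k+1}s^{(k-1)/2}}{\Gamma(\frac{k+1}2)}\;\xi_0\prod_{i=1}^k(u_i\cdot\xi_i).$$

For $J_k$, draw the $k+1$ gaps, divided by $s$, from the Dirichlet law with parameters $(1,\frac12,\dots,\frac12)$. For $J'_k$, use $(\frac12,\dots,\frac12)$. All terms share $B$, and each has its own times and replies. Let $\nu$ be independent of them, with $\mathbb P(\nu\ge k)=2^{1-k}$ for $k\ge1$. Set

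$$W=1+\sum_{k=1}^\nu2^{k-1}J_k,\qquad W^\nabla=J_0'+\sum_{k=1}^\nu2^{k-1}J_k' .$$

Each weight uses $4n$ queries and $O(nd)$ operations on average. It involves finitely many values of $B$, which can be drawn from the Brownian bridge after $B_s$ is known.

**Lemma 3.1 (One-step identities).** *There is $c_*\in(0,1)$ such that the following holds when $sV(x)<c_*$. For Borel $g$ of polynomial growth,*

$$\mathbb E[Wg(Y_s)]=P_sg(x). \tag{3}$$

*The function $P_sg$ is $C^1$ near $x$, and for $a=0$,*

$$\mathbb E[W^\nabla g(Y_s)]=\nabla P_sg(x). \tag{4}$$

*For every real functional $\Xi$ of $B$, with $V=V(x)$,*

$$\|(W-1)\Xi\|_p\le C\big\{\sqrt s\,\big(|a-b(x)|+\sqrt{V/n}\big)+sV\big\}\|\Xi\|_{8p}, \tag{5}$$

$$\|W^\nabla\Xi\|_p\le C\sqrt{d/s}\,\|\Xi\|_{8p}. \tag{6}$$

*Proof.* *Moment bounds.* Condition on the times, and put $V_*=\sup_{t\le s}V(Y_t)$. Since $\sqrt{V_*}\le C\sqrt V+\sup_{t\le1}|B_t|$ and $V\ge d$, Doob's inequality gives

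$$\|\sqrt{V_*}\|_q\le C\sqrt{qV}\qquad(q\ge2). \tag{7}$$

Write $u_i\cdot\xi_i=|u_i|G_i$, where $G_i$ is the component of $\xi_i$ along $u_i$, or along a fixed axis if $u_i=0$. This variable is standard normal and independent of $(B_t)_{t\le t_i}$ and $u_1,\dots,u_i$. Put

$$\zeta_i=|u_i|\big/\max\{V,V(Y_{t_i})\}^{1/2}.$$

Given $B$, the $\zeta_i$ are independent and have $p$-th moments at most $(2M)^p$. Cauchy–Schwarz gives

$$\mathbb E\Big|\Xi\prod_iu_i\cdot\xi_i\Big|^p\le\Big(\mathbb E\prod_i\zeta_i^p|G_i|^{2p}\Big)^{1/2}\Big(\mathbb E\Big[V_*^{kp}|\Xi|^{2p}\prod_i\zeta_i^p\Big]\Big)^{1/2}.$$

Only $p$-th moments of the replies occur on the right. Successive conditioning bounds the first factor by $C^k$. For the second, condition on $B$ and use Hölder's inequality and (7). This yields

$$\Big\|\Xi\prod_iu_i\cdot\xi_i\Big\|_p\le(CkV)^{k/2}\|\Xi\|_{4p}.$$

The Gamma functions cancel $k^{k/2}$ up to a factor $C^k$. For $J_k'$, replace $\Xi$ by $|\xi_0|\Xi$. We obtain

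$$\|J_k\Xi\|_p\le(CsV)^{k/2}\|\Xi\|_{8p},\qquad \|J'_k\Xi\|_p\le C\sqrt{d/s}\,(CsV)^{k/2}\|\Xi\|_{8p}. \tag{8}$$

For small $c_*$, summation proves (6). It also bounds the terms $k\ge2$ in (5) by $CsV\|\Xi\|_{8p}$.

For $k=1$, split $u_1$ into $\overline O_n(Y_{t_1})-b(Y_{t_1})$ and $b(Y_{t_1})-a$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the first part has conditional $L^p$ norm at most $C\sqrt{V(Y_{t_1})/n}$. The preceding argument therefore applies with an extra factor $n^{-1/2}$. The second part has length at most $|a-b(x)|+L|Y_{t_1}-x|$, and $\|Y_{t_1}-x\|_{4p}\le C\sqrt{sV}$. The component of $\xi_1$ along it is standard normal. Hölder's inequality completes the proof of (5).

*The identities.* Let $Q_tg(y)=\mathbb Eg(y+ta+B_t)$. For smooth $g$ with compact support, Itô's formula applied to $Q_{s-t}g(\mathsf X_t)$ gives

$$P_sg=Q_sg+\int_0^sP_t\big((b-a)\cdot\nabla Q_{s-t}g\big)\,dt. \tag{9}$$

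Moreover, $\nabla Q_tg(y)=t^{-1/2}\mathbb E[\xi\,g(y+ta+\sqrt t\,\xi)]$ for a standard Gaussian vector $\xi$. Both sides of (9) thus integrate $g$ against signed measures with all moments. The identity extends to Borel $g$ of polynomial growth.

Substitute (9) repeatedly into its own integrand. The term with $k$ gradients and no factor $P$ is

$$\int_{0<t_1<\dots<t_k<s}\mathbb E\Big[g(Y_s)\prod_{i=1}^k\frac{(b(Y_{t_i})-a)\cdot\xi_i}{\sqrt{t_{i+1}-t_i}}\Big]dt_1\cdots dt_k=\mathbb E[J_kg(Y_s)].$$

The equality uses the Dirichlet integral and the conditional independence of the replies.

The remainder of order $k$ has the same form, for a path that follows the diffusion until $t_1$ and has drift $a$ afterwards. Gronwall's inequality gives (7) for this path too. The remainder is therefore $O((CsV)^{k/2})$ and tends to zero. This proves (3).

For $a=0$, differentiating the first heat kernel in each term inserts $\xi_0/\sqrt{t_1}$ and gives $\mathbb E[J_k'g(Y_s)]$. These derivatives are continuous in $x$ by dominated convergence. By (8), their series converges uniformly near $x$. This proves the regularity and (4). ∎

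## 4 Weighted runs and a contracting signed kernel

### 4.1 Moment bounds along a run

Choose $T\ge1$, $R\ge d$ and $0<\gamma\le1/T$, and put $v(x)=\max\{V(x),R\}$. A *run* of duration $t\le T$ starts from $X_0=x$, with elapsed time $\tau_0=0$ and weight $\Pi_0=1$. While $\tau_j<t$, it makes the following step.

1. Set $s_j=\min\{\gamma/v(X_j)^2,\ t-\tau_j\}$ and $n_j=\lceil v(X_j)/\gamma\rceil$.
2. Project $\overline O_{n_j}(X_j)$ onto the centered ball of radius $M\sqrt{V(X_j)}$, and call the result $a_j$.
3. Apply Section 3 with $(X_j,a_j,s_j,n_j)$. Set $X_{j+1}=Y_{s_j}$, $\Pi_{j+1}=\Pi_jW$ and $\tau_{j+1}=\tau_j+s_j$.

The states form a minibatch SGLD path whose step is reduced outside $\{V\le R\}$. Let $(X,\Pi)$ be the terminal state and weight. All sequences are kept constant after termination.

**Lemma 4.1 (Exactness and stability).** *Let $\gamma$ be at most a sufficiently small constant. The run terminates almost surely, and*

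$$\mathbb E[\Pi g(X)]=P_tg(x)\qquad\text{whenever }\sup|g|/V^4<\infty. \tag{10}$$

*For $1\le q\le4p$,*

$$\max\big\{\mathbb EV(X)^q,\ \mathbb E[|\Pi|^pV(X)^q]\big\}\le e^{-ct}V(x)^q+Cd^q,\qquad \mathbb E|\Pi-1|^p\le C\gamma T. \tag{11}$$

*Furthermore,*

$$\mathbb P\{\max_jV(X_j)>R\}\le\frac{V(x)+CdT}{R},\qquad \mathbb EN\le C\gamma^{-2}\{TR^3+V(x)^3\}. \tag{12}$$

*Proof.* Consider one step from $y$, with $V=V(y)$. Projection cannot increase the distance to $b(y)$, so $\|a-b(y)\|_p\le C\sqrt\gamma$. Also $sV\le\sqrt{\gamma s}\le\gamma$. Applying (5) conditionally on $a$ gives

$$\|(W-1)\Xi\|_p\le C\sqrt{\gamma s}\,\sup_a\|\Xi\|_{L^{8p}(\cdot\mid a)}. \tag{13}$$

Put

$$D=\frac{V(Y_s)}V-1=\frac{2y\cdot(sa+B_s)+|sa+B_s|^2}{V}.$$

Every fixed moment norm of $D$ is $O(\sqrt{s/V})$, uniformly in $a$. By (1), $\mathbb ED\le s(-c+Cd/V)$ for small $\gamma$. Taylor's formula then shows that $D_q=(1+D)^q-1$ satisfies

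$$\mathbb ED_q\le s(-c+Cd/V),\qquad \sup_a\|D_q\|_{L^{8p}(\cdot\mid a)}\le C\sqrt s .$$

For real $z$ and $p\ge2$,

$$c|z|^p\le|1+z|^p-1-pz\le C(z^2+|z|^p). \tag{14}$$

Since $\mathbb EW=1$, (13) and (14) give $\mathbb E|W|^p\le1+C\gamma s$. Using (13) with $\Xi=|D_q|$ and with $\Xi=|D_q|^{1/p}$, we also get

$$\big|\mathbb E[(|W|^p-1)D_q]\big|\le C\,\mathbb E\big[(|W-1|+|W-1|^p)|D_q|\big]\le C\sqrt\gamma\,s.$$

Reduce $\gamma$ and apply Young's inequality to $dV^{q-1}$. The result is

$$\max\big\{\mathbb EV(Y_s)^q,\ \mathbb E[|W|^pV(Y_s)^q]\big\}\le(1-cs)V^q+Csd^q. \tag{15}$$

Summing the unweighted bound with $q=3$ gives

$$\mathbb E\sum_js_jv(X_j)^3\le C\{TR^3+V(x)^3\}.$$

Every step other than a final one has $s_jv(X_j)^3=\gamma v(X_j)\ge\gamma$, so the run terminates. Such a step uses on average at most $5n_j\le10\gamma^{-2}s_jv(X_j)^3$ queries.

By (15) with $q=1$, the process $V(X_j)+Cd(T-\tau_j)$ is a nonnegative supermartingale. Its maximal inequality gives the first part of (12). The start of the final step is a stopping time, so that step costs on average at most $C\{R+V(x)+dT\}/\gamma$. This proves the second part.

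The sequence $\Pi_j$ is a martingale, and $e^{-C\gamma\tau_j}|\Pi_j|^p$ is a supermartingale. Consequently $\mathbb E\Pi=1$ and $\mathbb E|\Pi|^p\le e^{C\gamma T}$, while Doob's inequality gives $\mathbb E\sup_j|\Pi_j|^p\le C$. The lower bound in (14) proves the last estimate in (11). From (15),

$$\mathbb E\big[e^{c\tau_k}|\Pi_k|^pV(X_k)^q\big]\le V(x)^q+Cd^q\,\mathbb E\sum_{j<k}s_je^{c\tau_{j+1}}|\Pi_j|^p\le V(x)^q+Cd^qe^{ct}.$$

Fatou's lemma gives the weighted estimate in (11). The unweighted one is proved in the same way.

Finally, $\Pi_jP_{t-\tau_j}g(X_j)$ is a martingale by (3). The last display with $q=4p$ shows that it is bounded in $L^p$. Passing to its limit proves (10). ∎

### 4.2 Meeting of two runs

Assume now that $T$, $R$ and $1/\gamma$ are integers, and put $\eta=\gamma/R^2$. We couple runs $(X,\Pi)$ from $x$ and $(X',\Pi')$ from $0$, both of duration $T$.

While the two states differ and have both stayed in $\{V\le R\}$, both steps have length $\eta$. Draw the drifts $a,a'$ independently. Let $z$ be the difference of the two drifted points, divided by $\sqrt\eta$, and draw a standard Gaussian vector $\xi$. With probability

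$$\min\{1,\ \exp(|\xi|^2/2-|\xi+z|^2/2)\}$$

put $\xi'=\xi+z$. Otherwise let $\xi'$ be the reflection of $\xi$ in $z^\perp$. Use $\sqrt\eta\,\xi$ and $\sqrt\eta\,\xi'$ as the two Brownian increments. This is the reflection-maximal coupling of two Gaussian laws.

Once the states agree, move them together. If one of them leaves $\{V\le R\}$ before they agree, continue independently. Generate the weights separately, conditionally on the drifts and increments. Each marginal is a run.

**Lemma 4.2 (Meeting probability).** *If $\gamma$ is at most a sufficiently small constant, then*

$$\mathbb P(X\ne X')\le C\,\frac{1+\log(1+|x|)}{T}+C\,\frac{V(x)+dT}{R}.$$

*Proof.* Consider a step of the first phase. Let $\rho>0$, $\widehat\rho$ and $\rho'$ be the distances before the step, after the drifts, and after the noise. For small $\gamma$, the two drift errors have total expected length at most one, and $\eta L^2\le K_1$. Hence there is a constant $\rho_0$ such that

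$$\mathbb E\widehat\rho-\rho\le
\begin{cases}\eta(L\rho_0+1),&\rho\le\rho_0,\\[2pt]
\eta(-K_1\rho/2+K_2/\rho+1)\le-\eta K_1(1+\rho)/4,&\rho>\rho_0.\end{cases} \tag{16}$$

Also $|\widehat\rho-\rho|\le2M\eta\sqrt R\le2M\gamma$. Put $\lambda=e(2L\rho_0+3)$, and define

$$F(0)=0,\qquad F'(u)=e^{-\lambda u}+\frac{e^{-\lambda\rho_0}}{1+u},\qquad \Psi(u)=\mathbf 1_{\{u>0\}}+F(u).$$

By the reflection principle, the conditional law of $\rho'$ given $\widehat\rho$ is that of $Z_{\eta\wedge\tau}$. Here $Z_t=\widehat\rho+2\beta_t$ for a real Brownian motion $\beta$, and $\tau$ is the first zero of $Z$. Itô's formula gives

$$\mathbb E\Psi(\rho')=1+\mathbb EF(\widehat\rho)-\mathbb EI,\qquad I=\mathbf 1_{\{\tau\le\eta\}}-2\int_0^{\eta\wedge\tau}F''(Z_t)\,dt\ge0 .$$

By concavity, $\mathbb EF(\widehat\rho)\le F(\rho)+F'(\rho)(\mathbb E\widehat\rho-\rho)$. For $\rho>\rho_0$, (16) now yields

$$\mathbb E\Psi(\rho')\le\Psi(\rho)-c\eta. \tag{17}$$

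Let $\rho\le\rho_0$. With probability at least $1/2$, $\sup_{t\le\eta}|2\beta_t|\le4\sqrt\eta$. On that event $Z_t\le\rho+1/\lambda$ for $t\le\eta$, provided $\gamma$ is small. Since $-F''(u)\ge\lambda e^{-\lambda u}$, on the same event

$$I\ge\min\{1,\ 2\eta\lambda e^{-1-\lambda\rho}\}=2\eta\lambda e^{-1-\lambda\rho}.$$

Thus $\mathbb EI\ge\eta(2L\rho_0+3)e^{-\lambda\rho}$. The drift contributes at most $2\eta(L\rho_0+1)e^{-\lambda\rho}$, because $F'(\rho)\le2e^{-\lambda\rho}$. So (17) holds in this case too.

By (17), the expected duration of the first phase is at most $C\Psi(|x|)\le C\{2+\log(1+|x|)\}$. Markov's inequality and the exit bound in (12) finish the proof. ∎

### 4.3 The signed kernel

From the coupled runs, form one weighted point $(w,y)$:

- If $X=X'$, put $(w,y)=(\Pi-\Pi',X)$.
- Otherwise choose $(2\Pi,X)$ or $(-2\Pi',X')$, each with probability $1/2$.

We call this a *block* from $x$. By (10),

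$$\mathbb E[w\,g(y)]=\mathcal Ag(x):=P_Tg(x)-P_Tg(0). \tag{18}$$

**Proposition 4.3 (Weighted contraction).** *One can choose $T\le C\ell$, $R\le Cd\ell$ and $\gamma\ge c/\ell$ so that, for every $x$ and $\beta\in\{\frac12,2\}$,*

$$\|w\,V(y)^\beta\|_p\le\tfrac14V(x)^\beta,\qquad \mathbb EV(y)^3\le\tfrac12V(x)^3+Cd^3. \tag{19}$$

*A run or a block from $x$ then uses on average at most $C\ell^6V(x)^3$ queries.*

*Proof.* Let $q=p\beta\in[1,2p]$. By the definition of a block,

$$\mathbb E[|w|^pV(y)^q]\le C\,\mathbb E\Big[|\Pi-1|^pV(X)^q+|\Pi'-1|^pV(X')^q+\mathbf 1_{\{X\ne X'\}}\{V(X)^q+V(X')^q\}\Big].$$

The first term is at most $(\mathbb E|\Pi-1|^p)^{1/2}(\mathbb E[|\Pi-1|^pV(X)^{2q}])^{1/2}$, and the second is similar. Apply Cauchy–Schwarz to the third as well. Then (11) gives

$$\frac{\mathbb E[|w|^pV(y)^q]}{V(x)^q}\le C\sqrt{\gamma T}+Ce^{-cT}+C\,\mathbb P(X\ne X')^{1/2}\frac d{V(x)} .$$

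Choose a constant $A$ so that the last term is at most $4^{-p}/3$ when $V(x)>Ad$. Take $T=\lceil C_1\ell\rceil$ and $R=\lceil C_2dT\rceil$ with $C_1,C_2$ large. Lemma 4.2 gives the same bound for $V(x)\le Ad$, and the middle term is at most $4^{-p}/3$. Finally take $\gamma=1/\lceil C_3T\rceil$ with $C_3$ large. This proves the first inequality.

The second follows from $V(y)^3\le V(X)^3+V(X')^3$ and (11), for large $C_1$. The cost follows from (12). ∎

## 5 Unbiased Poisson gradients

Fix the parameters of Proposition 4.3. Starting from $y_0=x$, let $(w_k,y_k)$ be a fresh block from $y_{k-1}$. The operator $\mathcal A$ annihilates constants. Hence, for $k\ge1$, $\beta\in\{\frac12,2\}$ and $|g|\le V^\beta$, equations (18) and (19) give

$$\mathbb E[w_1\cdots w_k\,g(y_k)]=\mathcal A^kg(x)=P_{kT}g(x)-P_{kT}g(0),\qquad \|w_1\cdots w_kV(y_k)^\beta\|_p\le4^{-k}V(x)^\beta. \tag{20}$$

In particular, $Sg=\sum_{k\ge0}\mathcal A^kg$ converges. Integrating (20) against $\pi$ shows that $P_{kT}g(0)\to\pi g$ geometrically. The series for $P_T(Sg)(0)$ therefore telescopes:

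$$\pi g=P_T(Sg)(0). \tag{21}$$

**Lemma 5.1 (Summation over infinite time).** *Let $\beta\in\{\frac12,2\}$. Suppose that $g(x)$ has an unbiased estimator $\widehat g(x)$ with $\|\widehat g(x)\|_p\le DV(x)^\beta$ and expected query count at most $C\ell^6V(x)^3$. Then $Sg(x)$ and $\pi g$ have unbiased estimators with $L^p$ norms at most $CDV(x)^\beta$ and $CDd^\beta$. Their expected query counts are at most $C\ell^6V(x)^3$ and $C\ell^6d^3$.*

*Proof.* Draw $k\ge0$ with probability $2^{-k-1}$, perform $k$ blocks, and return

$$\widehat{Sg}(x)=2^{k+1}w_1\cdots w_k\,\widehat g(y_k).$$

By (20), this is unbiased and its $L^p$ norm is at most $\sum_k2^{k+1}4^{-k}DV(x)^\beta$. By (19), $\sup_k\mathbb EV(y_k)^3\le CV(x)^3$, which gives the cost.

For $\pi g$, take a run $(X,\Pi)$ of duration $T$ from $0$ and return $\Pi\,\widehat{Sg}(X)$. Equations (10), (11) and (21) give the remaining claims. ∎

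*Proof of Theorem 2.2.* Lemma 5.1 with $g=h$ and $\beta=\frac12$ gives $\widehat\theta$.

Next let $g=\int_0^TP_th\,dt$. A run from $x$ with duration uniform on $[0,T]$ gives the unbiased estimator $T\,\Pi\,h(X)$ of $g(x)$. Its $L^p$ norm is at most $C\ell\sqrt{V(x)}$. Applying (20) to $P_th$ for $0\le t\le T$ shows that the integral defining $f$ converges absolutely, and that

$$f(x)=Sg(0)-Sg(x).$$

Lemma 5.1 gives $\widehat f(x)$.

The function $f$ differs by a constant from $-\int_0^\infty(P_th-\theta)\,dt$. The semigroup property gives

$$f=P_sf-\int_0^s(P_th-\theta)\,dt. \tag{22}$$

Take $s=c_*/(2V(x))$. By (4) and (6), $\nabla P_th$ is $O(t^{-1/2})$ uniformly near $x$. Thus $f$ is $C^1$, and

$$\nabla f(x)=\nabla P_sf(x)-\int_0^s\nabla P_th(x)\,dt .$$

Draw $t$ with density $1/(2\sqrt{st})$ on $(0,s)$. Apply Section 3 twice with $a=0$ and $n=1$, for the durations $s$ and $t$. Write $(Y,W^\nabla)$ and $(\widetilde Y,\widetilde W^\nabla)$ for the endpoints and weights, and return

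$$\widehat G(x)=W^\nabla\,\widehat f(Y)-2\sqrt{st}\;\widetilde W^\nabla\,h(\widetilde Y),$$

where $\widehat f$ uses fresh randomness. This is unbiased by (4). By (6) and (7),

$$\|\widehat G(x)\|_p\le C\sqrt{d/s}\;\ell\sqrt{V(x)}+C\sqrt{sdV(x)}\le C\ell\sqrt d\,V(x).$$

The cost bound follows from $\mathbb EV(Y)^3\le CV(x)^3$.

The scalar product of two independent copies of $\widehat G(x)$ is unbiased for $|\nabla f(x)|^2$, with $L^p$ norm at most $C\ell^2dV(x)^2$. Lemma 5.1 with $\beta=2$ gives $\widehat{\mathcal E}$.

A step with batch size $n$ uses $O(nd)$ operations on average. Each operation bound is therefore $O(d)$ times the corresponding query bound. ∎

**Lemma 5.2 (Weak Poisson equation).** *In the sense of distributions, $\frac12\Delta f=h-\theta-b\cdot\nabla f$.*

*Proof.* Use (9) with $a=0$ together with (22):

$$\frac{Q_sf-f}s=\frac1s\int_0^s(P_th-\theta)\,dt-\frac1s\int_0^sP_t(b\cdot Q_{s-t}\nabla f)\,dt .$$

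As $s\downarrow0$, the left side tends to $\frac12\Delta f$ in distributions. The last average tends locally uniformly to $b\cdot\nabla f$, since $\nabla f$ is continuous with polynomial growth. By (9), $P_th-Q_th=O(\sqrt t)$ locally uniformly. Since $Q_th\to h$ in distributions, the first average tends to $h-\theta$. ∎

## 6 Gaussian calibration of an unbiased estimator

The estimators above may have polynomial tails. This section converts independent copies of a real variable $U$, with mean $\mu$, into a statistic with Gaussian relative tails. The first lemma is the construction of [DLLO16]; we include its proof.

**Lemma 6.1 (One estimator for all confidence levels).** *Given $n$ independent copies of $U$ and a known bound $\operatorname{Var}U\le v$, one can compute in $O(n)$ operations a number $\mathsf m_n(U)$ such that*

$$\mathbb P\{|\mathsf m_n(U)-\mu|\ge t\}\le2e^{-c_0nt^2/v}+2e^{-n/2}\qquad(t\ge0),$$

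*where $c_0=1/(64e^2)$.*

*Proof.* For each power of two $j\le n$, take the median of $j$ group means of size $\lfloor n/j\rfloor$. Let $I_j$ be the closed interval around it with radius $t_j=(8e^2jv/n)^{1/2}$. By Chebyshev's inequality, one group misses $\mu$ by more than $t_j$ with probability at most $1/(4e^2)$. Hence $\mathbb P(\mu\notin I_j)\le2^j(4e^2)^{-j/2}=e^{-j}$.

Take the least $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and return the midpoint of this intersection. For any $j$, the error is at most $2t_j$ when $\mu\in I_i$ for all $i\ge j$. That event fails with probability at most $2e^{-j}$.

Use the largest power of two $j\le\min\{n,2c_0nt^2/v\}$; the bound is trivial if there is none. Continuity in $t$ gives the non-strict inequality. Prefix sums and linear-time selection give the operation count. ∎

**Proposition 6.2 (Calibration at the cost of the variance).** *Let $p>2$ and $0<\alpha<1$. There is $c=c(\alpha,p)>0$ such that, for $0<\varepsilon\le c$, a randomized sequential procedure has the following properties for every law with $\mathbb E|U|^p\le1$. It returns $H$ with*

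$$\sup_{0\le x\le c/\varepsilon}\left|\frac{\mathbb P\{\pm(H-\mu)>\varepsilon x\}}{\overline\Phi(x)}-1\right|\le9\alpha,$$

*and it reads on average at most $(\operatorname{Var}U+9\alpha)/\varepsilon^2$ copies. Its operation count is linear in the number of copies.*

*Proof.* We choose large numbers $D,A,x_0,\Lambda$, in this order and depending only on $\alpha,p$. All $o(1)$ terms refer to $\varepsilon\downarrow0$ and are uniform in the law of $U$. Call a term *negligible* if it is at most $C'e^{-c'/\varepsilon^2}$, with $C',c'$ depending only on $\alpha,p$. For small $c$, the negligible terms below sum to at most $\alpha\overline\Phi(x)$ on the stated range.

*The procedure.* Let $U'$ be $U$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda\ge1/\alpha$, and let $U''=U-U'$. Then

$$v':=\operatorname{Var}U'\le\operatorname{Var}U\le1,\qquad \operatorname{Var}U''\le\Lambda^{2-p}.$$

Average $(U_1'-U_2')^2/2$ over $\lceil\alpha/\varepsilon^2\rceil$ pilot pairs and clip the result to $[0,1]$, obtaining $\widehat v$. By Hoeffding's inequality, $|\widehat v-v'|\le1/\Lambda$ outside an event of negligible probability. Put

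$$\kappa=\widehat v+4\alpha,\qquad \tau^2=4\alpha/\kappa,\qquad G^\circ=\tau G+\sqrt{1-\tau^2}\,G',$$

where $G,G'$ are independent standard normal variables. Let

$$n=\lceil\kappa/\varepsilon^2\rceil,\qquad n'=\lceil D(1+|G^\circ|)^2/\varepsilon^2\rceil .$$

With fresh copies, and with $\overline{U'}_n$ denoting a sample mean, return

$$H=\begin{cases}\overline{U'}_n+\mathsf m_n(U'')+\varepsilon\tau G,&|G|\le A,\\[2pt] \mathsf m_{n'}(U)+\varepsilon G^\circ,&|G|>A.\end{cases}$$

Given $D$, choose $A$ so that $D\,\mathbb E[(1+|G|+|G'|)^2;\,|G|>A]\le\alpha$. The expected number of copies is then at most $(\operatorname{Var}U+8\alpha+o(1))/\varepsilon^2$.

Condition on a pilot with $|\widehat v-v'|\le1/\Lambda$. The variable $G^\circ$ is standard normal. On each branch we compare the probabilities of $\{H-\mu>\varepsilon x\}$ and $\{G^\circ>x\}$. The lower tail is treated identically.

*The branch $|G|>A$.* The two events can differ only if $|\mathsf m_{n'}(U)-\mu|\ge\varepsilon|G^\circ-x|$. Put $\omega=|g-x|(1+|g|)$, and let $\varphi$ be the normal density. Up to a negligible term, Lemma 6.1 bounds the probability of this event by

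$$2\int\varphi(g)e^{-c_0D\omega^2}\,dg .$$

Since $x^2-g^2\le2\omega+\omega^2$, we have $\varphi(g)\le\varphi(x)e^{1/2+\omega^2}$. Moreover, $\omega\ge|g-x|(1+x)/2$ when $|g-x|\le1$, and $\omega\ge\max\{|g-x|,(1+x)/2\}$ otherwise. For $c_0D\ge2$, the integral is therefore at most

$$\frac{C\varphi(x)}{(1+x)\sqrt D}\le\frac{C\,\overline\Phi(x)}{\sqrt D}.$$

Choose $D$ so that this branch contributes at most $\alpha\overline\Phi(x)$, apart from the negligible term.

*The branch $|G|\le A$.* Write $(H-\mu)/\varepsilon=\tau G+E_1+E_2$, where

$$E_1=\frac{\overline{U'}_n-\mathbb EU'}\varepsilon,\qquad E_2=\frac{\mathsf m_n(U'')-\mathbb EU''}\varepsilon .$$

For $0\le t\le\alpha/(\Lambda\varepsilon)$, Bernstein's inequality gives

$$\mathbb P(|E_1|>t)\le2\exp\Big\{-\frac{\kappa t^2}{2(\widehat v+2\alpha)}\Big\}\le2e^{-(1+2\alpha/3)t^2/2}.$$

Lemma 6.1 gives $\mathbb P(|E_2|>t)\le2\exp(-4\alpha c_0\Lambda^{p-2}t^2)$, up to a negligible term. Assign a small fixed fraction of $t$ to $E_2$. For all sufficiently large $\Lambda$, and in the same range of $t$,

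$$\mathbb P(|E_1+E_2|>t)\le4e^{-(1+\alpha/2)t^2/2}+\text{a negligible term}.$$

The variable $\sqrt{1-\tau^2}\,G'$ obeys the same bound. Choose $x_0\ge A$, depending only on $\alpha$ and $A$, so that

$$4e^{-(1+\alpha/2)(x-A)^2/2}\le\alpha\overline\Phi(x)\qquad(x\ge x_0).$$

Take $c\le\alpha/\Lambda$. For $x_0\le x\le c/\varepsilon$, both probabilities on this branch are then at most $\alpha\overline\Phi(x)$ plus a negligible term.

It remains to consider $x\le x_0$. The function $z\mapsto\mathbb P(|G|\le A,\ \tau G+z>x)$ is bounded by one, and its Lipschitz constant is at most $1/\tau\le2/\sqrt\alpha$. We have

$$\mathbb E\min(1,|E_2|)\le C_\alpha\Lambda^{1-p/2}+o(1),\qquad |\operatorname{Var}E_1-(1-\tau^2)|\le C_\alpha/\Lambda+o(1).$$

The summands of $E_1$ are bounded by $2\Lambda/(n\varepsilon)\to0$. By Lindeberg's theorem, the bounded-Lipschitz distance between $E_1$ and a centered normal variable of equal variance tends to zero uniformly. For large $\Lambda$, the two probabilities thus differ by at most $\alpha\overline\Phi(x_0)+o(1)$.

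Add the two branches and the pilot failure, and take $c$ small. ∎

*Proof of Theorem 2.3.* Take $C\ge1$ with $\|\widehat\theta\|_p\le C\sqrt d$. Apply Proposition 6.2 to $U=\widehat\theta/(C\sqrt d)$, with parameters $\alpha/9$ and $\varepsilon/(C\sqrt d)$, and multiply its output by $C\sqrt d$. It reads on average at most $2C^2d/\varepsilon^2$ copies. Wald's identity and Theorem 2.2 give the costs. ∎

## 7 Attaining the optimal constant

In this section constants may depend on $d$. Fix a reference model $O_0\in\mathcal M$, with associated $b_0,\Sigma_0,\pi_0,\theta_0,f_0$ and generator $\mathcal L_0=b_0\cdot\nabla+\frac12\Delta$. Symbols without a subscript refer to the unknown model.

**Lemma 7.1 (Exact perturbation formula).** *Let $e=b-b_0$ and $\|e\|=\|e\|_{L^2(\pi_0)}$. Then*

$$\theta=\theta_0-\pi_0(e\cdot\nabla f_0)-\pi_0\big(e\cdot(\nabla f-\nabla f_0)\big), \tag{23}$$

$$\pi_0|\nabla f-\nabla f_0|^2\le C\|e\|. \tag{24}$$

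*Proof.* Let $u\in C^1$, and suppose that $u$, $\nabla u$ and the distributional Laplacian $\Delta u$ are functions of polynomial growth. Then $\pi_0(\mathcal L_0u)=0$. For mollifications of $u$ this follows from Itô's formula and stationarity. It passes to the limit by dominated convergence, because $\pi_0$ has a density and all moments.

By Theorem 2.2 and Lemma 5.2, $u=f-f_0$ is such a function, with $|u|\le C\sqrt V$, $|\nabla u|\le CV$ and

$$\mathcal L_0u=\theta_0-\theta-e\cdot\nabla f .$$

Integration proves (23) and shows that $|\theta-\theta_0|\le C\|e\|$.

The function $u^2$ belongs to the same class, and $\mathcal L_0u^2=2u\mathcal L_0u+|\nabla u|^2$. Hence $\pi_0|\nabla u|^2=-2\pi_0(u\mathcal L_0u)\le C\|e\|$. ∎

The last term of (23) has two factors that vanish at the reference model. Both have unbiased estimators. Averaging each factor over $k$ copies thus gives variance $O(k^{-2})$ at cost $O(k)$.

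Give $\mathcal M$ the pseudometric of convergence of $(b,\Sigma)$ in standard Gaussian measure. It makes $\mathcal M$ separable.

**Lemma 7.2 (Locally efficient unbiased estimators).** *For every $O_0\in\mathcal M$ and $t>\sigma_{O_0}^2$, there are an estimator $U$ and finite constants $B,m$ such that*

$$\mathbb E_OU=\theta,\qquad \|U\|_{L^p(\mathbb P_O)}\le B,\qquad \mathbb E_ON\le m\qquad\text{for all }O\in\mathcal M,$$

*and $m\operatorname{Var}_OU<t$ on a neighborhood of $O_0$.*

*Proof.* Write $\sigma_0=\sigma_{O_0}$, and choose $\alpha>0$ with $\sigma_0(\sigma_0+\alpha)<t$. Put

$$\psi=\frac{(\nabla f_0^\top\Sigma_0\nabla f_0)^{1/2}+\alpha}{\sigma_0+\alpha}.$$

Draw $X$ from the probability law $\psi\pi_0$ and $X'$ from $\pi_0$. These laws are known, so the draws need no queries. Define

$$U_1=\frac{(O(X)-b_0(X))\cdot\nabla f_0(X)}{\psi(X)},\qquad U_2=(\overline O_k(X')-b_0(X'))\cdot(\overline G_k(X')-\nabla f_0(X')),$$

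where $\overline G_k$ is the mean of $k$ fresh copies of $\widehat G$. Let $U=\theta_0-\overline U_1-U_2$, where $\overline U_1$ averages $n=\lceil k^{3/2}\rceil$ independent copies of $U_1$.

By (23), $U$ is unbiased under every model. Its $L^p$ norm is uniformly bounded, because $\psi$ is bounded below and $\pi_0$ has all moments. Its expected cost is at most $m=n+Ck$.

As $O\to O_0$, dominated convergence gives $\|e\|\to0$ and

$$\mathbb EU_1^2=\int\frac{\nabla f_0^\top(\Sigma+ee^\top)\nabla f_0}{\psi}\,d\pi_0\longrightarrow\int\frac{\nabla f_0^\top\Sigma_0\nabla f_0}{\psi}\,d\pi_0\le\sigma_0(\sigma_0+\alpha).$$

Conditional independence, Theorem 2.2, Cauchy–Schwarz and (24) give

$$\mathbb EU_2^2\le\int\Big(|e|^2+\frac{CV}k\Big)\Big(|\nabla f-\nabla f_0|^2+\frac{CV^2}k\Big)d\pi_0\le C\big(\|e\|^{1/2}+k^{-2}\big).$$

Therefore

$$\limsup_{O\to O_0}\,m\operatorname{Var}_OU\le(n+Ck)\Big\{\frac{\sigma_0(\sigma_0+\alpha)}n+\frac C{k^2}\Big\}.$$

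The right side tends to $\sigma_0(\sigma_0+\alpha)<t$ as $k\to\infty$. Fix a large $k$. ∎

*Proof of Theorem 2.4(1).* For each rational $t>0$, the neighborhoods in Lemma 7.2 cover $\{O:\sigma_O^2<t\}$. By separability, countably many of them suffice. We obtain a sequence of unbiased estimators $U^{(i)}$, with bounds $B_i,m_i$, such that

$$\inf_i\,m_i\operatorname{Var}_OU^{(i)}\le\sigma_O^2\qquad\text{for every }O\in\mathcal M. \tag{25}$$

Fix $j$. Since $p>2$, the sample variances $\widehat v_i$ of the first $j$ estimators converge in $L^1$, uniformly over $\mathcal M$. Use a pilot whose size depends only on $j$, and select an index $I\le j$ that minimizes $m_i\widehat v_i$. For a sufficiently large pilot,

$$\mathbb E_O\big[m_I\operatorname{Var}_OU^{(I)}\big]\le\min_{i\le j}m_i\operatorname{Var}_OU^{(i)}+1/j\qquad(O\in\mathcal M).$$

Apply Proposition 6.2 to fresh copies of $U^{(I)}/B_I$ at scale $\varepsilon/B_I$, and multiply the output by $B_I$. Choose its parameter so that $9\alpha\max_{i\le j}(1+m_iB_i^2)\le1/j$.

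Because $\varepsilon r\to0$, the range in that proposition contains $[0,r]$ for small $\varepsilon$. Its conclusions hold conditionally on the pilot. Hence there is $\varepsilon_j>0$ such that, for $\varepsilon\le\varepsilon_j$, the supremum in (2) is at most $1/j$ and

$$\varepsilon^2\,\mathbb E_ON\le\min_{i\le j}m_i\operatorname{Var}_OU^{(i)}+3/j\qquad(O\in\mathcal M).$$

This bound uses Wald's identity and includes the pilot cost. Let $j=j(\varepsilon)\to\infty$ slowly enough that $\varepsilon\le\varepsilon_{j(\varepsilon)}$, and use (25). ∎

## 8 Examples and scope

### 8.1 Contractive drifts

Suppose that $K_2=0$, that $h$ is $1$-Lipschitz, and that $\Sigma(x)\preceq\varsigma^2I$. Synchronous coupling gives $|\nabla f|\le1/K_1$, so $\sigma_O\le\varsigma/K_1$. This bound on the leading query cost involves neither the dimension, nor the temperature, nor $L$.

For $d=1$, $b(x)=-ax$, $h(x)=x$ and constant $\Sigma$, one has $\sigma_O^2=\Sigma/a^2$. By comparison, an SGLD average with step $\eta$ has asymptotic variance $(\delta/\eta+\Sigma)/a^2$ per query.

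### 8.2 A double well with heavy-tailed noise

Take $b(x)=-x+2\tanh x$ and $O(x)=b(x)+\sqrt{1+x^2}\,\zeta$, where $\zeta$ is centered and has tail index five. A model of this form appears in [Sun26b, Section 11.2] and lies outside the tail theorem there. It satisfies Assumption 2.1 with $p=4$. Our upper bounds apply, for example, to the indicator of an interval.

### 8.3 Limits of the results

The estimators combine many weighted paths. They give no new statement about the ordinary time average of one SGLD path. Their costs are bounded in expectation. Proposition 6.2 uses external randomization: its usual branch has tails lighter than the nominal Gaussian on the stated range, and a rare, more expensive branch supplies the missing tail mass.

The structural bounds must be known; see [Sun26b, Proposition B.1] for obstructions to learning them. The powers of $d$ have not been optimized, and Lemma 4.2 makes the constants exponential in the size of the region where the drift fails to contract.

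Theorem 2.4 counts queries only. We make no running-time claim for the estimator that attains $\sigma_O^2$. The matching lower bound uses non-gradient perturbations, so it does not determine the best constant when $d\ge2$ and the drift is known to be a gradient.

## A Limits on query cost and deviation range

For two models $O,O'$ and an adaptive algorithm with output $H$,

$$\mathrm{KL}\big(\mathrm{Law}_O(H)\,\|\,\mathrm{Law}_{O'}(H)\big)\le\mathbb E_ON\cdot\sup_x\mathrm{KL}\big(O(x)\,\|\,O'(x)\big). \tag{26}$$

This standard inequality follows from the chain rule for the first $N\wedge k$ replies, passage to the limit in $k$, and data processing.

*Proof of Theorem 2.4(2).* Let $O$ be the given interior model. Let $v$ be a smooth, compactly supported vector field with $v^\top\Sigma^{-1}v\le1$. Put

$$Z=O(x)-b(x),\qquad Z_\Lambda=Z\mathbf 1_{\{|Z|\le\Lambda\}},\qquad \Sigma_\Lambda(x)=\mathbb E[Z_\Lambda Z_\Lambda^\top].$$

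Since $p>2$, $\Sigma_\Lambda\to\Sigma$ uniformly on the support of $v$. Given $\alpha>0$, choose $\Lambda$ so that $\Sigma_\Lambda$ is uniformly positive definite there and $v^\top\Sigma_\Lambda^{-1}v\le1+\alpha$.

Define $O_t(x)$ by giving its law the density

$$1+t\,v(x)^\top\Sigma_\Lambda(x)^{-1}(Z_\Lambda-\mathbb EZ_\Lambda)$$

with respect to the law of $O(x)$. The density is one outside the support of $v$. The perturbation is bounded and centered, and $\mathbb EO_t(x)=b(x)+tv(x)$. As $O$ is interior, $O_t\in\mathcal M$ for small $t$. Expanding the logarithm gives

$$\sup_x\mathrm{KL}\big(O(x)\,\|\,O_t(x)\big)\le(1+\alpha+o(1))\,t^2/2 .$$

By Lemma 7.1, the invariant mean under $O_t$ is $\theta-tJ+o(t)$, where $J=\pi(v\cdot\nabla f)$.

Take $t=\varepsilon$. By (2), $(H_\varepsilon-\theta)/\varepsilon$ converges in law to $\mathcal N(0,1)$ under $O$ and to $\mathcal N(-J,1)$ under $O_\varepsilon$. Lower semicontinuity of relative entropy and (26) give

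$$J^2\le(1+\alpha)\liminf\varepsilon^2\,\mathbb E_ON.$$

It remains to make $J$ close to $\sigma_O$. For a smooth compactly supported cutoff $0\le\chi\le1$ and $\alpha'>0$, consider

$$\frac{\chi\,\Sigma\nabla f}{(\nabla f^\top\Sigma\nabla f)^{1/2}+\alpha'} .$$

This field is continuous and satisfies the constraint with a uniform strict margin. Its sufficiently fine mollifications are therefore admissible. Letting the mollification scale tend to zero, then $\chi\uparrow1$ and $\alpha'\downarrow0$, gives $J\to\sigma_O$. Finally let $\alpha\downarrow0$. ∎

For the next two statements take $d=\delta=1$, $h(x)=x$, $L=2$, $K_1=1$, $K_2=0$, and $M$ sufficiently large.

**Proposition A.1 (Optimal order).** *An algorithm that estimates any one of $\theta$, $f(1)$, $f'(0)$ or $\mathcal E$ with mean square error at most $\varepsilon^2$ in all these models has $\sup_O\mathbb E_ON\ge c\varepsilon^{-2}$ for small $\varepsilon$.*

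*Proof.* Let $O(x)=b(x)+\sqrt{1+x^2}\,G$ with $G$ standard normal, and let $a\in[1,2]$. For $b(x)=a-x$ we have $\theta=a$. For $b(x)=-ax$ we have $f(x)=-x/a$ and $\mathcal E=a^{-2}$.

In either family, one reply has relative entropy at most $(a-a')^2/2$ between the parameters $a$ and $a'$. Take $a'-a=32\varepsilon$. The targets then differ by at least $8\varepsilon$. By Chebyshev's inequality, the output distinguishes the two models with both error probabilities at most $1/16$. Apply (26). ∎

**Proposition A.2 (Optimal range).** *Let $O(x)=-x+Z$, where $Z=2$ with probability $1/3$ and $Z=-1$ otherwise. Fix $\rho>0$. Suppose that, for small $\varepsilon$ and in every model,*

$$\mathbb P\{\pm(H_\varepsilon-\theta)>\varepsilon x\}\le2\overline\Phi(x)\qquad(0\le x\le\rho/\varepsilon).$$

*Then $\liminf\varepsilon^2\,\mathbb E_ON>\sigma_O^2$.*

*Proof.* Here $\theta=0$, $f(x)=-x$ and $\sigma_O^2=\mathbb EZ^2=2$. Reweight the law of $Z$ by $1+tZ$. The resulting model $O_t$ has drift $2t-x$ and invariant mean $2t$. Since $\mathbb EZ^3=2$, the relative entropy of one reply is

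$$D_t=-\mathbb E\log(1+tZ)=t^2-\tfrac23t^3+O(t^4).$$

Fix a small $t\in(0,\rho/2)$ with $D_t<t^2$.

The event $\{|H_\varepsilon|\le\sqrt\varepsilon\}$ has probability tending to one under $O$. Under $O_t$, its probability is at most $2\overline\Phi((2t-2\sqrt\varepsilon)/\varepsilon)$. By data processing, the left side of (26) is at least $(2t^2+o(1))/\varepsilon^2$. Hence

$$\liminf\varepsilon^2\,\mathbb E_ON\ge\frac{2t^2}{D_t}>2 .\qquad∎$$
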